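# A short proof of the HJB characterization for state-constrained stochastic control under an inward pointing condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a finite-horizon control problem in which a diffusion must remain in the closure of an open set, possibly unbounded and nonsmooth. The control set is compact, the data are Lipschitz in the state, and near each boundary point some control switches off the volatility and points strictly inward. Hernández-Santibáñez, Jofré and Vera characterized the value of such a problem as the unique constrained viscosity solution of its HJB equation, among functions with polynomial growth and a boundary continuity property. We give a shorter proof, which uses no dynamic programming principle under constraints. The value is enclosed between the limits of two classical unconstrained problems, and a comparison principle shows that the limits agree. The proof does not need the Lipschitz feedback controls assumed in the original theorem, and it shows that penalizing the distance to the constraint set converges to the value. We then apply it to the electricity planning problem that motivated the theorem.

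## 1 Introduction

The operator of an electricity network has to meet demand at all times, even when capacity is random. Hernández-Santibáñez, Jofré and Vera [8] formulate the resulting investment problem as the control of a diffusion confined to an unbounded closed set $C$ with corners. Their main result, [8, Theorem 4.10], concerns a general problem of this type under an inward pointing condition. It says that the value $V$ is continuous, that it agrees in the interior $C^\circ$ with the value $V^\circ$ of the problem confined to $C^\circ$, and that it is the only constrained viscosity solution of the Hamilton–Jacobi–Bellman (HJB) equation in a suitable class. The purpose of this paper is to prove that theorem more simply.

Constrained viscosity solutions are due to Soner [14], as is the idea of proving comparison by shifting one of the doubled variables into the domain. Capuzzo-Dolcetta and Lions [5] approximated deterministic problems by penalization. For diffusions, Katsoulakis [10] used penalization in smooth domains, and Ishii and Loreti [9] treated bounded nonsmooth domains by means of inward controls with no volatility. Bouchard and Nutz [4] allowed unbounded domains. They obtain a weak dynamic programming principle for open constraints from a theory of expectation constraints, which involves auxiliary martingales, a covering argument, and a switch to a safe control before the state exits. They also prove comparison for functions of class $R(O)$, a continuity requirement at the boundary. The proof in [8] imports this principle, adds a pseudo-Markov lemma for running costs, checks the class $R(O)$ property, and adapts the comparison theorem. Rokhlin [13] instead enclosed the value between two semisolutions using the stochastic Perron method of Bayraktar and Sîrbu [3]. He works with an infinite horizon and bounded costs, and identifies the value in smooth domains through a boundary lemma of Barles and Rouy [2].

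We also enclose the value, in a chain
$$\underline V\le V\le V^\circ\le \overline V,$$
but both ends are limits of unconstrained value functions. They therefore inherit their viscosity inequalities from the classical theory. The lower end is the familiar distance penalization. The upper end is the step that we have not found in the literature. The controller may stop, paying an amount that covers a safe continuation as in [4], and until then pays a penalty built from the generator applied to a cutoff function. By Itô's formula, this penalty dominates the probability of coming close to the boundary. This one estimate takes the place of the constrained dynamic programming principle, and no separate pseudo-Markov lemma is needed.

A comparison principle closes the chain. We prove it in full by Soner's shift, in the form used in [4]. It requires no class $R(O)$ hypothesis, because the necessary continuity follows from the subsolution inequality itself. This observation plays, for nonsmooth sets, the role that the lemma of [2] plays in [13].

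Section 2 describes the problem and states the unconstrained result that we quote. Section 3 constructs the two bounds and proves the main result, Theorem 3.5. Section 4 treats the electricity network, and Section 5 concludes. The comparison principle is proved in the Appendix. Besides standard stochastic calculus, we use only Theorem 2.3, the stability of viscosity subsolutions, and the Crandall–Ishii lemma.

**Notations:** $B(x,r)$ is an open Euclidean ball, $d_C$ is the distance to $C$, and matrices carry the Frobenius norm. Inequalities between vectors are coordinatewise. We abbreviate upper and lower semicontinuous to u.s.c. and l.s.c., and write $v^\star$ and $v_\star$ for the corresponding envelopes. If $v$ is u.s.c. on $[0,T]\times C^\circ$, we write $\hat v$ for its smallest u.s.c. extension to $[0,T]\times C$, that is,
$$\hat v(t,x):=\limsup_{(s,y)\to(t,x),\ y\in C^\circ}v(s,y),\qquad x\in\partial C.$$

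## 2 The control problem

**Dynamics and cost:** Fix $T>0$ and a nonempty compact set $U\subseteq\mathbb R^k$. The functions $b$, $\sigma$ and $f$ map $\mathbb R^d\times U$ to $\mathbb R^d$, $\mathbb R^{d\times N}$ and $\mathbb R$, respectively. Throughout the paper they are continuous, and $L$-Lipschitz in $x$ uniformly in $u$.

Let $W$ be the canonical $N$-dimensional Brownian motion and $\mathbb F^t$ the augmented filtration of its increments after time $t$. Let $\mathcal U_t$ be the set of $U$-valued $\mathbb F^t$-predictable processes, and $\mathcal T^t$ the set of $\mathbb F^t$-stopping times with values in $[t,T]$. For $\nu\in\mathcal U_t$, the state $X=X^{\nu,t,x}$ and its cost are
$$X_s=x+\int_t^s b(X_r,\nu_r)\,dr+\int_t^s\sigma(X_r,\nu_r)\,dW_r,\qquad J(\nu;t,x)=\mathbb E\int_t^T f(X_s,\nu_s)\,ds .$$
The usual moment estimates give a constant $\kappa>0$, independent of $(\nu,t,x)$, such that $\mathbb E|X_s-x|\le\kappa(1+|x|)\sqrt{s-t}$ and, for all $\rho\in\mathcal T^t$,
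$$\mathbb E\Big[\int_\rho^T|f(X_s,\nu_s)|\,ds\ \Big|\ \mathcal F^t_\rho\Big]\le\Gamma(\rho,X_\rho),\qquad\text{where }\ \Gamma(t,x):=\kappa(T-t)(1+|x|).\tag{1}$$

**State constraint:** Let $C\subseteq\mathbb R^d$ be nonempty and equal to the closure of its interior. We define $V(t,x)$ as the infimum of $J(\nu;t,x)$ over those $\nu\in\mathcal U_t$ for which, almost surely, $X_s\in C$ for all $s\in[t,T]$. Replacing $C$ by $C^\circ$ defines $V^\circ$.

**Assumption 1** (Inward pointing condition). *Every $x\in\partial C$ admits $u_x\in U$ and $r,\eta>0$ such that*
$$\sigma(y,u_x)=0\quad\text{and}\quad B\big(y+hb(y,u_x),\,rh\big)\subseteq C^\circ\qquad\text{for all }y\in C\cap B(x,\eta),\ h\in(0,r).$$

**The equation:** For $\varphi\in C^{1,2}$, put
$$\mathcal L^u\varphi:=b(x,u)\cdot\nabla\varphi+\tfrac12\operatorname{Tr}\big(\sigma\sigma^\top(x,u)\nabla^2\varphi\big),\qquad F[\varphi]:=-\partial_t\varphi+\max_{u\in U}\{-\mathcal L^u\varphi-f(x,u)\}.$$

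**Definition 2.1.** Let $S\subseteq\mathbb R^d$. A u.s.c. function $v$ is a *subsolution* on $[0,T)\times S$ if, for all $\varphi\in C^{1,2}$, one has $F[\varphi]\le0$ at each local maximum of $v-\varphi$ relative to that set. An l.s.c. *supersolution* is defined with local minima and $F[\varphi]\ge0$.

A function $v$ on $[0,T]\times C$ is a *constrained solution* of
$$F[v]=0,\qquad v(T,\cdot)=0,\tag{2}$$
if $v^\star$ is a subsolution on $[0,T)\times C^\circ$, $v_\star$ is a supersolution on $[0,T)\times C$, and both vanish at time $T$.

The uniqueness statement of [8] uses the following notion from [4].

**Definition 2.2.** A function $w$ on $[0,T]\times C$ is of *class $R(C^\circ)$* if each $(t,x)\in[0,T)\times\partial C$ admits a neighborhood $B$ of $x$ and maps $l:\mathbb R_+\to\mathbb R^d$ and $\lambda:\mathbb R_+\to\mathbb R_+$ such that, as $\varepsilon\downarrow0$:

- $\liminf|l(\varepsilon)|/\varepsilon<\infty$, and $y+l(\varepsilon)+o(\varepsilon)\in C^\circ$ for all $y\in C^\circ\cap B$ and all small $\varepsilon$;
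- $\lambda(\varepsilon)\to0$ and $w(t+\lambda(\varepsilon),x+l(\varepsilon))\to w(t,x)$.

Taking $y$ within $o(\varepsilon)$ of $x$ gives $x+l(\varepsilon)\in C^\circ$. Hence $w(t,x)$ is the limit of $w$ along some sequence of interior points tending to $(t,x)$. This is the only consequence that we use.

**Unconstrained problems:** The following classical result involves no state constraint.

**Theorem 2.3.** *Let $g:\mathbb R^d\to\mathbb R$ be Lipschitz. The functions*
$$v_g(t,x):=\inf_{\nu\in\mathcal U_t}\mathbb E\int_t^T\big(f(X_s,\nu_s)+g(X_s)\big)ds,$$
$$w_g(t,x):=\inf_{\nu\in\mathcal U_t,\ \tau\in\mathcal T^t}\mathbb E\Big[\int_t^\tau\big(f(X_s,\nu_s)+g(X_s)\big)ds+\Gamma(\tau,X_\tau)\Big]$$
*are continuous on $[0,T]\times\mathbb R^d$. They satisfy $F[v_g]=g$ and $F[w_g]\le g$ on $[0,T)\times\mathbb R^d$ in the viscosity sense.*

Continuity and Bellman's principle for both problems are in Krylov [11, Section 3.1]. For the viscosity formulation, see Fleming and Soner [7, Chapter V] and, with stopping, Pham [12].

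## 3 Characterization of the value function

### 3.1 Admissible controls

We first record what the inward controls do.

**Lemma 3.1.** *Suppose that Assumption 1 holds. Let $x\in\partial C$, and let $\Phi$ be the flow of $b(\cdot,u_x)$. There is $c\in(0,1]$ such that, for all $y,y'\in C\cap B(x,c)$ and $h\in(0,c]$,*
$$\Phi_h(y)\in C^\circ\cap B(x,\eta)\qquad\text{and}\qquad B\big(y'+\Phi_h(y)-y,\ ch\big)\subseteq C^\circ .\tag{3}$$
*During a time $c$, the state started at $y$ with the constant control $u_x$ follows this flow.*

*Proof.* Choose $c<\min(1,\eta,r/2)$ so small that $\Phi_s(y)\in B(x,\eta)$ and $L|\Phi_s(y)-y'|\le r/2$ for all such $y,y'$ and all $s\in[0,c]$. Then
$$|\Phi_h(y)-y-hb(y',u_x)|\le rh/2 .$$
Assumption 1 at $y'$ gives the inclusion in (3), and the choice $y'=y$ gives $\Phi_h(y)\in C^\circ$. The volatility vanishes along the flow line, so the last claim follows from pathwise uniqueness. ∎

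**Lemma 3.2.** *Suppose that Assumption 1 holds. If $\nu\in\mathcal U_t$, $\rho\in\mathcal T^t$ and $X_\rho\in C$ almost surely, then $\nu$ can be modified after $\rho$ so that the state lies in $C^\circ$ on $(\rho,T]$. In particular, by (1), $|V|\le\Gamma$ on $[0,T]\times C$.*

*Proof.* For $x\in\partial C$, let $c_x$ be the constant of Lemma 3.1. For $x\in C^\circ$, take any $u_x\in U$ and $c_x\in(0,1]$ with $\overline{B(x,c_x)}\subseteq C^\circ$. In both cases, a state started in $C\cap B(x,c_x)$ and driven by $u_x$ lies in $C^\circ$ at all later times up to and including its exit from that ball. For boundary points, this follows by repeated use of Lemma 3.1.

By compactness, there are points $x_i\in C$, finitely many in each bounded set, such that the balls $B(x_i,c_{x_i}/2)$ cover $C$. Put $\rho_0=\rho$. At time $\rho_j$, select the first of these balls that contains the state. Apply its control $u_{x_i}$ on $(\rho_j,\rho_{j+1}]$, where $\rho_{j+1}$ is the exit time from $B(x_i,c_{x_i})$, capped at $T$. After $\sup_j\rho_j$, use any fixed control.

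The resulting control is predictable, so its state has continuous paths on $[t,T]$. Such a path is bounded, and hence uses only finitely many indices $i$. Each step ending before $T$ moves it by at least $c_{x_i}/2$. By uniform continuity, $\rho_j=T$ after finitely many steps. ∎

### 3.2 Supersolution property

For the lower bound, we charge the distance to $C$. Define
$$\underline V_n:=v_{n d_C},\qquad \underline V:=\sup_n\underline V_n .$$

**Proposition 3.3.** *Suppose that $V$ is finite on $[0,T]\times C$. On this set, $\underline V$ is l.s.c. and $-\Gamma\le\underline V\le V$. Moreover, $\underline V$ is a supersolution on $[0,T)\times C$.*

*Proof.* The functions $\underline V_n$ are continuous and increase with $n$. The penalty is nonnegative and vanishes along admissible trajectories, which gives the bounds.

If $x\notin C$ and $t<T$, then $\mathbb E\,d_C(X_s)\ge d_C(x)/2$ on a time interval independent of $\nu$, so $\underline V(t,x)=+\infty$. Therefore a local minimum $z_0$ of $\underline V-\varphi$ relative to $[0,T)\times C$ is also one relative to $[0,T)\times\mathbb R^d$. We may assume that it is strict.

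Let $z_n$ minimize $\underline V_n-\varphi$ over a small compact neighborhood of $z_0$ in $[0,T)\times\mathbb R^d$. By monotonicity, any limit point $z$ satisfies $(\underline V_m-\varphi)(z)\le(\underline V-\varphi)(z_0)$ for every $m$. Hence $z_n\to z_0$. Theorem 2.3 gives $F[\varphi](z_n)\ge0$ for large $n$, and so $F[\varphi](z_0)\ge0$. ∎

### 3.3 Subsolution property

For the upper bound, we exhaust $C^\circ$ by the open sets
$$O_n:=\{x:\ |x|<n,\ \operatorname{dist}(x,\mathbb R^d\setminus C^\circ)>1/n\}.$$
Choose a smooth $\psi_n:\mathbb R^d\to[0,1]$ equal to $0$ on $O_n$ and to $1$ outside $O_{n+1}$. Let $M_n:=\kappa T(n+2)$, which bounds $\Gamma$ on $[0,T]\times\overline{O_{n+1}}$, and define
$$g_n:=2M_n\max_{u\in U}|\mathcal L^u\psi_n|,\qquad \overline V_n:=w_{g_n}.$$
The derivatives of $\psi_n$ have compact support, so $g_n$ is Lipschitz. It vanishes on $O_n$. Finally, for $(t,x)\in[0,T]\times C^\circ$, put
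$$\overline V(t,x):=\limsup_{n\to\infty,\ (s,y)\to(t,x)}\overline V_n(s,y).$$

**Proposition 3.4.** *Suppose that Assumption 1 holds. On $[0,T]\times C^\circ$, the function $\overline V$ is u.s.c. and $V^\circ\le\overline V\le\Gamma$. Moreover, $\overline V$ is a subsolution on $[0,T)\times C^\circ$.*

*Proof.* Stopping at once gives $\overline V_n\le\Gamma$, and (1) gives $\overline V_n\ge-\Gamma$. By Theorem 2.3, $\overline V_n$ is a subsolution on $[0,T)\times O_n$. The upper relaxed limit of locally uniformly bounded subsolutions is a u.s.c. subsolution; see Barles and Perthame [1] or [6, Section 6]. It remains to show that $V^\circ\le\overline V_n$ on $[0,T]\times O_n$.

Fix $(t,x)$ in this set, $\nu\in\mathcal U_t$ and $\tau\in\mathcal T^t$. Let $\theta$ be the exit time of $X$ from $O_{n+1}$, and put $\rho:=\theta\wedge\tau$. Since $\psi_n(x)=0$, Itô's formula yields
$$\mathbb P(\theta<\tau)\le\mathbb E\,\psi_n(X_\rho)=\mathbb E\int_t^\rho\mathcal L^{\nu_s}\psi_n(X_s)\,ds\le\frac1{2M_n}\,\mathbb E\int_t^\tau g_n(X_s)\,ds.\tag{4}$$
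Follow $\nu$ until $\rho$, and then continue as in Lemma 3.2. This keeps the state in $C^\circ$, so (1) gives
$$V^\circ(t,x)\le\mathbb E\Big[\int_t^\rho f(X_s,\nu_s)\,ds+\Gamma(\rho,X_\rho)\Big].$$

Now replace $\rho$ by $\tau$ on the right, keeping the original control $\nu$. The two times differ only on the event $\{\theta<\tau\}\in\mathcal F^t_\rho$, and $\Gamma(\rho,X_\rho)\le M_n$. Hence the expectation of each of the two terms decreases by at most $M_n\mathbb P(\theta<\tau)$: the first by (1), and the second because $\Gamma\ge0$. With (4), we obtain
$$V^\circ(t,x)\le\mathbb E\Big[\int_t^\tau\big(f(X_s,\nu_s)+g_n(X_s)\big)ds+\Gamma(\tau,X_\tau)\Big].$$
Taking the infimum over $(\nu,\tau)$ finishes the proof. ∎

### 3.4 Link between the two bounds

The comparison principle of the Appendix now gives the main result.

**Theorem 3.5.** *In the setting of Section 2, suppose that Assumption 1 holds. Then:*

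1. *$V$ is continuous on $[0,T]\times C$, has linear growth, and equals $V^\circ$ on $[0,T]\times C^\circ$.*
2. *$V$ is a constrained solution of (2) and is of class $R(C^\circ)$.*
3. *Every constrained solution $v$ of (2) with polynomial growth equals $V$ on $[0,T]\times C^\circ$. If $v^\star$ is of class $R(C^\circ)$, then $v=V$ on $[0,T]\times C$.*
4. *The penalized values $\underline V_n$ increase to $V$, locally uniformly on $[0,T]\times C$.*

*Proof.* Extend $\overline V$ to $[0,T]\times\partial C$ by upper limits from the interior, keeping its name. Propositions 3.3 and 3.4 give $\underline V\le V$ on $[0,T]\times C$ and $V\le V^\circ\le\overline V$ on $[0,T]\times C^\circ$. All these functions are bounded by $\Gamma$ in absolute value, so they vanish at time $T$.

For $(t,x)\in[0,T)\times\partial C$, using $u_x$ during a short time $h$ gives
$$V(t,x)\le O(h)+V\big(t+h,\Phi_h(x)\big)\le O(h)+\overline V\big(t+h,\Phi_h(x)\big).$$
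Letting $h\downarrow0$, we find that $\underline V\le V\le\overline V$ on all of $[0,T]\times C$.

Theorem A.2 gives $\overline V\le\underline V$, so all the inequalities between these functions are equalities. Thus $V$ is both u.s.c. and l.s.c., and has both viscosity properties. Being continuous, it is of class $R(C^\circ)$ by (3), with $l(\varepsilon)=\Phi_\varepsilon(x)-x$ and $\lambda(\varepsilon)=\varepsilon$. This proves parts 1 and 2, and Dini's theorem gives part 4.

For part 3, apply Theorem A.2 to the pairs $(V,v_\star)$ and $(v^\star,V)$, restricting the subsolutions to the interior. This gives $V\le v_\star$ on $[0,T]\times C$ and $v^\star\le V$ on $[0,T]\times C^\circ$. If $v^\star$ is of class $R(C^\circ)$, its values on $[0,T)\times\partial C$ are limits of interior values. The second inequality then extends to the boundary by continuity of $V$. ∎

**Remark 3.6.** Parts 1–3 contain [8, Theorem 4.10], and our Assumption 1 is Assumption 3 there. That theorem also assumes $f\ge0$, joint Lipschitz continuity of $b$ and $\sigma$, and the existence of Lipschitz feedback controls keeping the state in $C^\circ$ and in $C$ [8, Assumption 2]. None of these was needed.

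## 4 The planning problem in an electricity network

We now turn to the application in [8, Theorem 5.4]. The network has $N$ nodes, with capacities $Q$ and demands $D$. The line flows $\phi$ range over a compact box. They produce at the nodes a net inflow $I(\phi)\in\mathbb R^N$, after losses, which is continuous in $\phi$. Put
$$K':=\{(Q,D)\in\mathbb R^N_+\times\mathbb R^N:\ Q+I(\phi)\ge D\text{ for some }\phi\},\qquad K:=K'\cap\{D\ge0\}.$$
Both sets are closed, and $K$ is the feasible set of [8].

A control value is a pair $(\mu,\alpha)\in\mathbb R_+^N\times[0,1]^N$ with $\sum_ih^i_\mu\mu^i\le\bar\mu$, where the unit costs $h^i_\mu$ are positive. The state $(\vartheta,Q,D)$ includes a clock $\vartheta$ and follows
$$d\vartheta=ds,\qquad dQ^i=\mu^i\,ds+\sigma^i(Q^i-\hat Q^i)(1-\alpha^i)\,dW^i,\qquad dD=p_D(\vartheta)\,ds.$$
Here $\sigma^i$ and $\hat Q^i$ are constants, and $p_D$ is Lipschitz on $[0,T]$ and extended by its endpoint values.

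The running cost is the optimal production cost, a function of $(Q,D)\in K$, plus the investment cost
$$\sum_i\big(h^i_\mu\mu^i+h^i_\alpha\sigma^i(Q^i-\hat Q^i)\alpha^i\big).$$
The following hypotheses are contained in [8, Assumptions 4 and 5].

**Assumption 2.** *The optimal production cost is Lipschitz on $K$, and*
$$\bar\mu>\max_{\vartheta\in[0,T]}\sum_ih^i_\mu\,p^i_D(\vartheta)^+ .$$

We fix a Lipschitz extension of the production cost to $\mathbb R^{2N}$. The data are then as in Section 2, and (2) is the HJB equation of the planning problem.

**Theorem 4.1.** *Suppose that Assumption 2 holds. The conclusions of Theorem 3.5 hold for $C=\mathbb R\times K'$. If $p_D\ge0$, they also hold for $C=\mathbb R\times K$.*

*Proof.* The cone $\Sigma:=\{(q,p):q>0,\ q>p\}$ is open and $K'+\Sigma\subseteq K'$. Hence $K'+\Sigma\subseteq(K')^\circ$, and $K'$ is the closure of its interior. Given $\vartheta_0$, choose $\alpha^i=1$ and $\mu^i=p^i_D(\vartheta_0)^++\varepsilon$, which respects the budget for small $\varepsilon>0$. The volatility vanishes, and for $\vartheta$ near $\vartheta_0$ a ball of fixed radius around $(\mu,p_D(\vartheta))$ lies in $\Sigma$. This is Assumption 1, so the first claim follows. Call the corresponding value $V'$.

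Now let $p_D\ge0$. We omit the time and clock factors from the sets. Both $\{D\ge0\}$ and $\{D>0\}$ are invariant under every control, so $V=V'$ on $K$ and $V^\circ=V'$ on $K^\circ$. Since $d_K\ge d_{K'}$, we have $V'\le\underline V\le V$ on $K$. Proposition 3.3 therefore shows that $V$ is a supersolution on $K$. The set $K$ is stable under addition of the open cone $\{q>p>0\}$, so it is the closure of its interior and continuous functions are of class $R(C^\circ)$. This gives parts 1, 2 and 4.

For part 3, let $v$ be a constrained solution on $K$ with polynomial growth. The function $\min(v_\star,V')$, taken to be $V'$ outside $K$, is a supersolution on $K'$. Next, $\pi:=\sum_i1/D^i$ satisfies $\mathcal L^u\pi\le0$ on $\{D>0\}$ and tends to infinity at the boundary of that set. Thus for $\varepsilon>0$ the function $\max(v^\star-\varepsilon\pi,V')$, taken to be $V'$ outside $\{D>0\}$, is a subsolution on $(K')^\circ$.

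Compare each of these functions with $V'$ by Theorem A.2, and let $\varepsilon\downarrow0$. We get $V\le v_\star$ on $K$ and $v^\star\le V$ on $K^\circ$, and conclude as in Theorem 3.5. ∎

**Remark 4.2.** Theorem 5.4 of [8] is stated on $K$ with no sign condition on $p_D$. Its proof checks only the supply–demand inequalities, which corresponds to working on $K'$. On $K$ the sign condition is necessary: if $p^i_D(\vartheta)<0$, a state with $D^i=0$ leaves $K$ immediately and has infinite value.

## 5 Conclusions and future work

Under the inward pointing condition, the HJB characterization of [8] follows from the unconstrained theory, the estimate (4), and a comparison principle. The same argument proves that the penalized values converge when the cost is Lipschitz on the whole space. This convergence is anticipated in [8, Remark 6.1], where it underlies the numerical experiments.

Our argument gives no rate of convergence, and it does not address the finite difference scheme applied to the penalized equation. A rate under a uniform version of Assumption 1 would be a natural next step.

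## References

[1] G. Barles and B. Perthame. Discontinuous solutions of deterministic optimal stopping time problems. *RAIRO Modél. Math. Anal. Numér.* 21, 1987.

[2] G. Barles and E. Rouy. A strong comparison result for the Bellman equation arising in stochastic exit time control problems and its applications. *Comm. Partial Differential Equations* 23, 1998.

[3] E. Bayraktar and M. Sîrbu. Stochastic Perron's method for Hamilton–Jacobi–Bellman equations. *SIAM J. Control Optim.* 51, 2013.

[4] B. Bouchard and M. Nutz. Weak dynamic programming for generalized state constraints. *SIAM J. Control Optim.* 50, 2012. arXiv:1105.0745.

[5] I. Capuzzo-Dolcetta and P.-L. Lions. Hamilton–Jacobi equations with state constraints. *Trans. Amer. Math. Soc.* 318, 1990.

[6] M. G. Crandall, H. Ishii and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. *Bull. Amer. Math. Soc.* 27, 1992.

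[7] W. H. Fleming and H. M. Soner. *Controlled Markov Processes and Viscosity Solutions*. Second edition, Springer, 2006.

[8] N. Hernández-Santibáñez, A. Jofré and M. Vera. Investment and operational planning for electricity markets with massive entry of renewable energy. arXiv:2606.02165, 2026.

[9] H. Ishii and P. Loreti. A class of stochastic optimal control problems with state constraint. *Indiana Univ. Math. J.* 51, 2002.

[10] M. A. Katsoulakis. Viscosity solutions of second order fully nonlinear elliptic equations with state constraints. *Indiana Univ. Math. J.* 43, 1994.

[11] N. V. Krylov. *Controlled Diffusion Processes*. Springer, 1980.

[12] H. Pham. Optimal stopping of controlled jump diffusion processes: a viscosity solution approach. *J. Math. Systems Estim. Control* 8, 1998.

[13] D. B. Rokhlin. Stochastic Perron's method for optimal control problems with state constraints. *Electron. Commun. Probab.* 19, 2014. arXiv:1405.4252.

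[14] H. M. Soner. Optimal control with state-space constraint I. *SIAM J. Control Optim.* 24, 1986.

## A Comparison principle

Throughout this appendix, Assumption 1 holds. From Section 3 we use only Lemma 3.1. We first show that a subsolution attains its upper boundary limits along the inward flow.

**Lemma A.1.** *Let $v$ be u.s.c. on $[0,T]\times C^\circ$, with polynomial growth, and a subsolution on $[0,T)\times C^\circ$. For $(t,x)\in[0,T)\times\partial C$ and $\Phi$ as in Lemma 3.1,*
$$\lim_{h\downarrow0}v\big(t+h,\Phi_h(x)\big)=\hat v(t,x).$$

*Proof.* Fix $M>\sup_{B(x,\eta)}|f(\cdot,u_x)|$. We claim that
$$v(s_0,y_0)\le v\big(s_0+h,\Phi_h(y_0)\big)+Mh\tag{5}$$
whenever $y_0\in C^\circ\cap B(x,c)$, $0<h\le c$ and $0\le s_0<T-h$.

Let $\gamma(s):=\Phi_{s-s_0}(y_0)$, and let $Y\subseteq C^\circ\cap B(x,\eta)$ be a compact neighborhood of $\gamma([s_0,s_0+h])$. Because $b$ is $L$-Lipschitz, the function
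$$\beta(s,y):=e^{-2Ls}|y-\gamma(s)|^2+\big((s_0-s)^+\big)^2$$
satisfies $\partial_s\beta+b(y,u_x)\cdot\nabla\beta\le0$.

Let $(s_j,y_j)$, $j\geq1$, maximize $v(s,y)+Ms-j\beta(s,y)$ over $[0,s_0+h]\times Y$. The maximum is at least $v(s_0,y_0)+Ms_0$, so $\beta(s_j,y_j)\to0$ and $y_j$ is interior to $Y$ for large $j$. Since $\sigma(\cdot,u_x)=0$ on $Y$,
$$F[j\beta-Ms](s_j,y_j)\ge M-f(y_j,u_x)>0.$$
The subsolution property therefore forces $s_j=s_0+h$ for large $j$. Then $y_j\to\Phi_h(y_0)$, and upper semicontinuity gives (5).

Taking the upper limit in (5) as $(s_0,y_0)\to(t,x)$ gives $\hat v(t,x)\le v(t+h,\Phi_h(x))+Mh$ for small $h$. Since $\hat v$ is u.s.c., the lemma follows. ∎

We use the Crandall–Ishii lemma [6, Theorem 3.2] in the following form. Let $v$ be u.s.c. and $w$ be l.s.c., each on a locally compact subset of $\mathbb R^{1+d}$, and let $a>0$. Suppose that $v(z')-w(z)-\frac a2|z'-z-\zeta|^2$ has a local maximum at $(z',z)$, and put $p:=a(z'-z-\zeta)$. Then there are symmetric matrices $A'$ and $A$ such that $(p,A')$ is in the closed superjet of $v$ at $z'$, $(p,A)$ is in the closed subjet of $w$ at $z$, and
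$$\xi'\cdot A'\xi'-\xi\cdot A\xi\le3a|\xi'-\xi|^2\qquad\text{for all }\xi,\xi'\in\mathbb R^{1+d}.\tag{6}$$
The jets are taken relative to the two sets.

**Theorem A.2.** *Let $v$ be as in Lemma A.1. Let $w$ be l.s.c. on $[0,T]\times C$, with polynomial growth, and a supersolution on $[0,T)\times C$. If $\hat v(T,\cdot)\le w(T,\cdot)$ on $C$, then $\hat v\le w$ on $[0,T]\times C$.*

*Proof.* Suppose that $\hat v>w$ somewhere.

**Step 1: localization.** Let $\Psi(t,x):=e^{\Lambda(T-t)}(1+|x|^2)^q$. Choose $q\ge1$ so that $|\hat v|+|w|=o(\Psi)$ at infinity, and then $\Lambda$ so large that $(\partial_t+\mathcal L^u)\Psi\le-1$ for all $u$. For small $\iota>0$, the function $\hat v-w-2\iota\Psi$ attains a positive maximum $m$ at some $z_0=(t_0,x_0)$, and necessarily $t_0<T$. Put
$$\tilde v(z):=\hat v(z)-2\iota\Psi(z)-|z-z_0|^4 .$$
Then $z_0$ is the only maximum point of $\tilde v-w$. Moreover, $F[\tilde v]\le-\iota$ in the viscosity sense at the points of $[0,T)\times C^\circ$ near $z_0$.

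**Step 2: the shift.** Put $\zeta_h:=(h,\Phi_h(x_0)-x_0)$ if $x_0\in\partial C$, and $\zeta_h:=0$ otherwise. In both cases $|\zeta_h|\le c_0h$ for a constant $c_0$ and all small $h$. Also $\tilde v(z_0+\zeta_h)\to\tilde v(z_0)$, by Lemma A.1 in the boundary case.

Fix $\delta>0$ and a compact neighborhood $\mathcal N$ of $z_0$ in $[0,T)\times C$. With $a:=\delta/h^2$, let $z_h'=(s_h,y_h)$ and $z_h=(t_h,x_h)$ maximize
$$\tilde v(z')-w(z)-\tfrac a2|z'-z-\zeta_h|^2$$
over $\mathcal N\times\mathcal N$, and put $e_h:=z'_h-z_h-\zeta_h$. Testing with the pair $(z_0+\zeta_h,z_0)$ shows that
$$\tilde v(z_h')-w(z_h)-\frac{\delta}{2h^2}|e_h|^2\ge m-o(1)\qquad\text{as }h\downarrow0.\tag{7}$$
Hence $z_h'-z_h\to0$, and semicontinuity gives $\limsup\big(\tilde v(z'_h)-w(z_h)\big)\le m$. By (7) and the uniqueness of the maximum point,
$$z_h,\,z'_h\to z_0\qquad\text{and}\qquad e_h=o(h).$$
It follows that $y_h\in C^\circ$ for small $h$. This is clear if $x_0\in C^\circ$. Otherwise $y_h=x_h+\Phi_h(x_0)-x_0+o(h)$, and (3) applies.

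**Step 3: the contradiction.** Apply the Crandall–Ishii lemma to $\tilde v$ on $[0,T)\times C^\circ$ and $w$ on $[0,T)\times C$. Take a control $u$ attaining the maximum in the supersolution inequality at $z_h$, and use the same $u$ in the subsolution inequality at $z'_h$. When we subtract, the time derivatives cancel. We bound the second-order terms by applying (6) to the columns of $\sigma(y_h,u)$ and $\sigma(x_h,u)$, with zero time component. The result is
$$\iota\le L|y_h-x_h|\Big(1+\frac{\delta|e_h|}{h^2}\Big)+\frac{3\delta L^2}{2h^2}\,|y_h-x_h|^2 .$$
Since $|y_h-x_h|\le c_0h+o(h)$ and $e_h=o(h)$, letting $h\downarrow0$ gives $\iota\le\frac32\delta L^2c_0^2$. The constants $\iota$ and $c_0$ do not depend on $\delta$, so this is false for small $\delta$. ∎
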